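# Convergence of the accelerated proximal alternating iterative hard thresholding method for $l_0$ minimization is undecidable

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hard thresholding; Alternating minimization; Tight wavelet frame; Nesterov extrapolation; Undecidability

## Abstract

The proximal alternating iterative hard thresholding method for $l_0$ image restoration converges whenever the blur operator is injective. In computations it is combined with FISTA extrapolation, and the analysis of that accelerated method was left open. We prove that, in exact arithmetic, no algorithm can decide whether the accelerated method converges.

Fix algebraic model parameters and a constant algebraic proximal parameter, and use the identity or the one-level undecimated Haar frame. For every recursively enumerable set $E$ we construct one circular convolution and noise-free data $\mathbf b_m$ such that the method, started from zero, converges if and only if $m\in E$. The convolution has a signed kernel, small norm, and condition number arbitrarily close to one. The convergent runs tend linearly to the unique global minimizer, but for undecidable $E$ the number of iterations they need has no computable bound. If the tight frame may be chosen, undecidability holds for every injective operator with algebraic entries and sufficiently many small singular values.

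## 1. Introduction

A degraded image is commonly modelled as
$$\mathbf b=\mathcal A\mathbf x^\dagger+\boldsymbol\xi ,$$
where $\mathcal A$ is a known operator, $\boldsymbol\xi$ is noise and $\mathbf x^\dagger$ is the image to be restored. Let $\mathcal D$ be a tight frame, so that $\mathcal D\mathcal D^\top=\mathcal I$. Sparsity of the frame coefficients leads to the model [1,2]
$$\min_{\mathbf x,\mathbf y}\ \Psi(\mathbf x,\mathbf y):=\frac12\|\mathcal A\mathbf x-\mathbf b\|^2+\lambda\|\mathbf y\|_0+\frac\eta2\|\mathcal D^\top\mathbf x-\mathbf y\|^2. \tag{1.1}$$
Yang, Shen and Liu [1] solve it by the proximal alternating iterative hard thresholding (PAIHT) method. With a constant proximal parameter $d\ge0$ and extrapolation coefficients $\beta_k\in[0,1]$, the iteration starts from $\mathbf y^0=\mathbf y^{-1}=0$ and reads
$$\begin{cases}\hat{\mathbf y}^k=\mathbf y^k+\beta_k(\mathbf y^k-\mathbf y^{k-1}),\\[2pt] \mathbf x^{k+1}=(\mathcal A^\top\mathcal A+\eta\mathcal I)^{-1}(\mathcal A^\top\mathbf b+\eta\mathcal D\hat{\mathbf y}^k),\\[2pt] \mathbf y^{k+1}=\mathcal H_\tau\Big(\dfrac{d\,\hat{\mathbf y}^k+\eta\,\mathcal D^\top\mathbf x^{k+1}}{\eta+d}\Big),\end{cases}\qquad \tau=\sqrt{\frac{2\lambda}{\eta+d}}. \tag{1.2}$$
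Here $\mathcal H_\tau$ keeps the entries of modulus greater than $\tau$ and sets the others to zero.

For $\beta_k=0$, $d>0$ and $\mathcal A^\top\mathcal A>0$, the iterates converge with error $\mathcal O(1/\sqrt k)$ [1, Theorem 3.1]. The restoration results in [1], however, are computed by its Algorithm 1, which uses the FISTA coefficients [3]
$$\beta_0=0,\qquad \beta_k=\frac{t_k-1}{t_{k+1}},\qquad t_1=1,\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2. \tag{1.3}$$
The analysis of this algorithm is the problem left open in [1].

Without extrapolation, iterative hard thresholding is well understood [4,5]. The convergent extrapolated variants in [6,7] modify or cancel the extrapolation when a test fails. The analysis in [8] concerns a sparsity constraint and restricts the momentum. The lack of a guarantee for plain acceleration with the $l_0$ penalty is noted in [9]. For convex penalties the FISTA iterates do converge, see [10], whereas the heavy-ball method can cycle on smooth strongly convex functions [11,12].

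One would like a checkable condition on the data that characterizes the convergence of (1.2)–(1.3), and a bound on the number of iterations when it holds. We prove that neither exists. Fix any algebraic $\lambda,\eta>0$ and $d\ge0$.

- Let $\mathcal D$ be the identity or the one-level undecimated Haar frame. For every recursively enumerable $E\subset\mathbb N$ there are a circulant matrix $\mathcal A$ and signals $\mathbf x_m^\dagger=\mathbf x'+36^{-m}\mathbf x''$ such that the method converges on the data $\mathcal A\mathbf x_m^\dagger$ exactly when $m\in E$ (Theorem 3.2). The condition number of $\mathcal A$ is arbitrarily close to one. Its kernel is signed, and $\|\mathcal A\|^2/\eta$ is small.
- The same equivalence holds for any prescribed injective algebraic $\mathcal A$ with sufficiently many small singular values, for a suitable tight frame and suitable data (Theorem 3.3).
- Consequently convergence is undecidable for one fixed operator. On the convergent instances, the constant in the estimate $\mathcal O(1/\sqrt k)$ has no computable bound (Corollary 3.1).

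General piecewise affine maps and saturated linear networks can simulate Turing machines [13,14], and their stability is undecidable [15]. Those constructions rely on unrestricted matrices. Online gradient descent on a sequence of different losses can encode polynomial-space computations [16]. The closest earlier result is that symmetric analog Hopfield networks are Turing universal when an *external* clock is supplied [17], see also [18]. From these works we borrow the storage of data in the size of a real number and the use of a dominant clock to drive a symmetric network.

In (1.2) the matrix is symmetric and contractive, the input is constant, and the coefficients $\beta_k$ change at every step. We show that extrapolation and hard thresholding together provide both a clock and an amplifier. The counters are stored as ratios, in which the dependence on $\beta_k$ cancels exactly.

Section 2 collects notation and two analytic lemmas. Section 3.1 simulates counter machines by symmetric thresholding networks, and Section 3.2 realizes these networks as instances of (1.2). Section 4 compares the results with the numerical setting of [1], and Section 5 concludes.

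## 2. Some preliminaries

A *counter machine* has counters $n_1,\dots,n_r\in\mathbb N=\{0,1,\dots\}$ and finitely many instructions. Each instruction has one of three forms:

- add one to a counter and jump;
- jump if a counter is zero, and otherwise subtract one from it and jump elsewhere;
- halt.

Let $T(m)\in\mathbb N\cup\{\infty\}$ be the number of steps before halting, starting from the counters $(m,0,\dots,0)$. For every recursively enumerable set $E$ there is a counter machine with $E=\{m:T(m)<\infty\}$, and some such sets are undecidable [19].

For any sequence we write $\hat v^k=v^k+\beta_k(v^k-v^{k-1})$. We always assume $\beta_k\in[0,1]$.

**Lemma 2.1** (Linear Stability). *Let $\frac12\le q<1$, $\mu=1-q$ and $K=16\mu^{-3/2}$. Suppose that $v^{k+1}=q\hat v^k+g^k$. Then $\limsup|v^k|\le K\limsup|g^k|$. If $v^0=v^{-1}=0$, then $|v^k|\le K\max_{l<k}|g^l|$. If $g=0$, then $v^k\to0$ linearly.*

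**Proof.** Put $\Delta^k=v^k-v^{k-1}$ and $\mathcal E_k=\mu(v^k)^2+(\Delta^k)^2$. If $g^k=0$, expansion gives
$$\mathcal E_k-\mathcal E_{k+1}=(1-q\beta_k^2)(\Delta^k)^2+q\mu^2(\hat v^k)^2 .$$
This is at least $\mu\mathcal E_k/4$, since $\mathcal E_k\le2\mu(\hat v^k)^2+2(\Delta^k)^2$. For general $g^k$ the triangle inequality therefore yields
$$\sqrt{\mathcal E_{k+1}}\le(1-\mu/8)\sqrt{\mathcal E_k}+2|g^k|.$$
All three assertions follow from $|v^k|\le\sqrt{\mathcal E_k/\mu}$. $\square$

From now on $N$ is a large odd integer, and
$$p=3N+8,\qquad \omega=\pi/p,\qquad q=\cos^2\omega,\qquad \mu=1-q\le10^{-4}.$$
Thus $p$ is odd and $\mu\sim\pi^2/p^2$. The recurrence $v^{j+1}=q(2v^j-v^{j-1})$ has the solutions
$$C_j=q^{j/2}\cos j\omega,\qquad S_j=q^{(j+1)/2}\,\frac{\sin j\omega}{\sin\omega},$$
with $(C_{-1},C_0)=(1,1)$ and $(S_{-1},S_0)=(-1,0)$.

A *network* consists of finitely many nodes, thresholds $\tau_i>0$, a bias vector $c$ and a matrix $W$ with zero diagonal. Its run with external input $f^k$ is
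$$v_i^{k+1}=\mathcal H_{\tau_i}(z_i^k),\qquad z^k=(qI+W)\hat v^k+c+f^k,\qquad v^0=v^{-1}=0. \tag{2.1}$$
We call $z_i^k$ the *argument* of node $i$. The run is *free* if $f=0$. The network is *symmetric* if $W=W^\top$, and *feed-forward* if $W$ is strictly lower triangular. All networks constructed below have algebraic weights and biases, and their thresholds are integer powers of two.

Write $|W|=\sum_{i,l}|W_{il}|$. Thresholding changes $z_i^k$ by at most $\tau_i$. If $|W|\le\mu^2$, then $3K|W|\le\frac12$, and Lemma 2.1 shows that the free run satisfies
$$\sup_k\|v^k\|_\infty\le2K\big(\|c\|_\infty+\max_i\tau_i\big). \tag{2.2}$$
Applied node by node, the same lemma bounds the run of any feed-forward network with bounded input.

We identify a sequence $(U^j)$ vanishing for $j<0$ with the series $\sum U^jw^j$. Let $\ell^1$ be the Banach algebra of such series with absolutely summable real coefficients, and put
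$$h=2w-w^2,\qquad G=\frac h{1-qh}.$$
For $0<t\le q$ the zeros of $1-th$ have modulus $t^{-1/2}>1$, so $1-th$ is invertible in $\ell^1$. When $\beta_k\equiv1$, the recursion $v^{j+1}=q\hat v^j+\hat U^j$ has the solution $v=GU$.

**Lemma 2.2** (Density). *The polynomials in $G$ are dense in $\ell^1$.*

**Proof.** Let $\mathcal B$ be their closure. For $0\le t\le q$, the element
$$1+(q-t)G=\frac{1-th}{1-qh}$$
lies in $\mathcal B$ and is invertible in $\ell^1$. The set of $t$ for which its inverse lies in $\mathcal B$ contains $q$. It is closed by continuity of inversion and open by the Neumann series, so it contains $0$. Hence $1-qh\in\mathcal B$, and therefore $(1-w)^2=1-h\in\mathcal B$.

Let a sequence $a$ with $\|a\|_\infty\le1$ annihilate $\mathcal B$. The entire function
$$\Phi(\zeta)=\langle a,e^{\zeta(w-1)}\rangle=e^{-\zeta}\sum_ja_j\frac{\zeta^j}{j!}$$
is then odd. Together with the displayed formula, this gives $|\Phi(\zeta)|\le e^{|\zeta|-|\operatorname{Re}\zeta|}$.

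For $0<\theta<\pi/2$, the function $\Phi(\zeta)e^{i\zeta\tan(\theta/2)}$ has exponential type and is bounded by one on the rays $\arg\zeta=\theta$ and $\arg\zeta=\pi-\theta$. By the Phragmén–Lindelöf principle it is bounded by one between them. Letting $\theta\to0$ and using oddness, we find that $\Phi$ is bounded in the plane. Thus $\Phi=0$ and $a=0$. The Hahn–Banach theorem completes the proof. $\square$

## 3. Convergence analysis

The only property of the extrapolation that we use is the following.

**Assumption 3.1.** For given $\beta_*<1$ and $k_*\ge1$, we have $\beta_k\in[\beta_*,1]$ for all $k\ge k_*$.

Below, $\beta_*$ is always chosen before $k_*$. The results therefore apply to every sequence $\beta_k\to1$, including (1.3), and to all constant coefficients sufficiently close to one.

### 3.1. Convergence analysis of symmetric networks

Fix a counter machine, and let $E=\{m:T(m)<\infty\}$. We first simulate the machine with the help of a periodic external input. We then produce this input inside the network.

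**Lemma 3.1** (Simulation under Periodic Forcing). *For all large $p$ there exist:*

- *a symmetric network with thresholds $1$, $|W|\le\mu^2/3$ and biases $c_m=c'+36^{-m}c''$;*
- *a distinguished node $H$, and some disjoint pairs of nodes called twins;*
- *eventually $p$-periodic sequences $F_i$, vanishing for $j<0$ and equal on twins;*
- *a number $\varepsilon>0$,*

*with the following property. Let $k_1\ge0$. Suppose that $\beta_k\ge1-\varepsilon$ for $k\ge k_1$, that $f^k$ is equal on twins, and that $|f_i^k-F_i^{k-k_1}|\le\varepsilon$ for all $i,k$. Then, for every $m$:*

1. *$\|v^k\|_\infty\le3$ for all $k$;*
2. *$v_H^k=0$ for $k<k_1+pT(m)+3$, and $v_H^k>1$ at $k=k_1+pT(m)+3$ if $m\in E$;*
3. *some node exceeds $1$ at the times $k_1+1+p\ell$, $\ell\ge0$, and is zero at all other times.*

**Proof.** We use the time $j=k-k_1$. Round $\ell\ge0$ consists of the times $p\ell+1,\dots,p\ell+p$, which have *phases* $1,\dots,p$. Define $\gamma>0$ by
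$$16\,\gamma^7(4q-1)^2(2q^2)^N=q. \tag{3.1}$$
Then $\gamma$ is exponentially small in $p$. In this proof the constants in $\mathcal O(\cdot)$ depend only on the machine. There will be $\mathcal O(p)$ nodes, each with $\mathcal O(1)$ links of weight $\mathcal O(\gamma)$. Hence $|W|\le\mu^2/3$ for large $p$.

After fixing $p$ we choose a sufficiently small rational $s>0$, and then a sufficiently small $\varepsilon$. All biases will be $\mathcal O(s/\gamma)$, so every node is zero up to time $0$. The behaviour described below is verified by one induction on $j$.

*Step 1: pulse nodes.* A pulse node is active either at all times of one phase, or at a single time. It has an offset $\vartheta=\mathcal O(\gamma)$. For each active time $j$ we set
$$F^{j-1}=1-\vartheta,\qquad F^j=-q,$$
and we set $F=0$ at all other times.

Links, bias and input error contribute $\mathcal O(\gamma)$ to the argument. At an active time the value is therefore either $0$ or $1+\mathcal O(\gamma)$. In the second case we say that the node *fires*. Up to $\mathcal O(\gamma)$, the next two arguments are $(-q,0)$ if it does not fire and $(q,-q)$ if it does. Since $q+\mathcal O(\gamma)<1$, the node is zero at all inactive times.

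Pulse nodes will be linked to each other only if their phases are consecutive modulo $p$. A pulse at time $j$ enters only the arguments that determine the values at times $j+1$ and $j+2$. Thus the decision of a pulse node is affected by its neighbours of the preceding phase, and not at all by those of the following phase. In this way symmetric links carry information in one direction.

*Step 2: Boolean gates.* Let $X_l\in\{0,1\}$ record the firing of some nodes of one phase, and let $a_0,a_1,\dots$ be integers. Link these nodes to a node of the next phase with weights $\gamma a_l$, and give that node the offset $\gamma(2a_0-1)$. Its deciding argument is
$$1+\gamma\Big(2\sum_{l\ge1}a_lX_l-2a_0+1\Big)+\mathcal O(\gamma^2+\varepsilon).$$
So it fires exactly when $\sum_{l\ge1} a_lX_l\ge a_0$. This gives constants and copies in one phase, and arbitrary Boolean functions in two phases by disjunctive normal form.

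*Step 3: registers.* The *signal* of a pair of twins $(v_+,v_-)$ is $\delta=(v_+-v_-)/2$. A link of weight $g$ between two pairs is the block
$$\frac g2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
It adds $\pm g\hat\delta$ to the arguments of each pair, where $\delta$ is the signal of the other pair. The external input cancels exactly in the difference of the arguments of two twins.

We build identical registers $i=0,1,\dots,r$. Each is a ring
$$P_1\to P_2\to P_3\to P_4\to P_5\to\{P_6^\nu\}_\nu\to Z\to P_1,$$
where $\nu$ runs over the six numbers $2^{\pm1}36^e$, $e\in\{-1,0,1\}$. The link from $P_5$ to $P_6^\nu$ has weight $\nu\gamma$. The link from $Z$ to $P_1$ has weight $-\gamma$. All other links in the ring have weight $\gamma$.

For $l\le5$, $P_l$ is a pair of gates of phase $l$ that always fire. Both nodes of $P_6^\nu$ have phase $6$ and copy a *selector* gate of phase $5$. In each register, exactly one selector will fire per round. All signals will be bounded by $s$ times a constant depending on $p$, so they do not change these firing decisions.

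The pair $Z$ is an amplifier. Let $\bar v^j=2$ at positive times of phases
$$7,8,\ \ 10,11,\ \ \dots,\ \ p-1,p,$$
and let $\bar v^j=0$ otherwise. Give both nodes of $Z$ the forcing
$$F^j=\bar v^{j+1}-q(2\bar v^j-\bar v^{j-1}).$$
They are zero at phases $1,\dots,6$, so their deviations from $\bar v$ accumulate for at most $p$ steps. For small $s$ and $\varepsilon$, their arguments are within $\frac12$ of $\bar v^{j+1}$. Hence both nodes are nonzero exactly when $\bar v$ is.

The signals thus obey homogeneous linear recursions. Write the signal of $P_2$ in register $i$ at time $p\ell+2$ as $s\,u_i(\ell)$. If the multiplier $\nu_i$ is selected in this round, then
$$u_i(\ell+1)=\Gamma_\ell\,\nu_i\,u_i(\ell). \tag{3.2}$$
Here $\Gamma_\ell$ is a fixed polynomial in the $p$ extrapolation coefficients used during the passage round the ring. It is *the same for all $i$ and all $\nu_i$*.

We compute it when these coefficients equal one. Apart from the factor $\nu_i$, each of the five passages between pulse pairs multiplies the signal by $2\gamma$. A signal $\sigma$ in $P_6^\nu$ produces the signals $2\gamma\sigma$ and $(4q-1)\gamma\sigma$ in $Z$ at phases $7$ and $8$. A signal $\delta$ in $Z$ at phase $8$ is followed by
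$$0,\qquad -q\delta,\qquad -2q^2\delta,$$
and this pattern occurs $N$ times. The passage to $P_1$ multiplies the last value by $-\gamma(2-\frac1{2q})$. Since $N$ is odd, (3.1) shows that the product of all these factors is one. For small $\varepsilon$ we therefore have $\Gamma_\ell\in[\frac23,\frac32]$.

To initialize register $i$, add a pair that fires only at time $1$, and link it to $P_2$ with weight $\gamma$. Give its two nodes the biases $\pm s\bar u_i/(2\gamma)$, where
$$(\bar u_0,\dots,\bar u_r)=(1,\ 6\cdot36^{-m},\ 6,\dots,6).$$
These are the only nonzero biases. Then $u_i(0)=\frac12(1+\beta_{k_1+1})\bar u_i$.

*Step 4: control.* Attach to $P_2$ in each register a *sensor*. This is a pulse node of phase $3$, with links $\pm\gamma/2$ to the two twins and with offset $3\gamma s$. Up to an error $\varepsilon$, its deciding argument is
$$1+\gamma s\big((1+\beta_k)u_i-3\big).$$
It fires if $u_i\ge2$ and does not fire if $u_i\le1$. By Step 1, its firing does not alter any signal.

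Represent the current instruction by one gate of phase $3$ per instruction, exactly one of which fires. Let $H$ be the gate of the halting instruction, which we treat as repeating forever. In round $0$ the gate of the first instruction is triggered by a node that fires only at time $2$.

We maintain the invariant
$$\tfrac13\le u_0(\ell)\le6,\qquad u_i(\ell)=6\cdot36^{-n_i(\ell)}\,u_0(\ell)\quad(1\le i\le r), \tag{3.3}$$
where $n_i(\ell)$ are the counters after $\ell$ steps. It holds for $\ell=0$. It implies that sensor $i\ge1$ fires exactly when $n_i(\ell)=0$.

Gates of phases $4$ and $5$ can therefore compute the next instruction and select
$$\nu_0=\begin{cases}1/2&\text{if sensor $0$ fires},\\ 2&\text{otherwise},\end{cases}\qquad \nu_i=\nu_0\,36^{\,n_i(\ell)-n_i(\ell+1)}.$$
Copy gates carry the next instruction to phase $3$ of the next round.

By (3.2), the identities in (3.3) are preserved exactly. If sensor $0$ fires, then $1<u_0\le6$ and the new value of $u_0$ lies in $[\frac13,\frac92]$. Otherwise $\frac13\le u_0<2$ and the new value lies in $[\frac49,6]$. So (3.3) persists. In particular $u_i\le36$, which gives the bound on the signals used in Step 3, uniformly in $m$. This closes the induction. A node of $P_1$ has property 3. $\square$

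The next two lemmas concern a single node,
$$v^{k+1}=\mathcal H_1(q\hat v^k+g^k),\qquad v^0=v^{-1}=0. \tag{3.4}$$
Their constants $C$ and $\delta_0>0$ depend only on $p$. Put
$$L=\frac1{(1-w)(1-qh)},\qquad\text{so that}\qquad L^j=\frac{1-C_{j+1}}\mu\quad(j\ge0).$$

**Lemma 3.2** (Latch). *Suppose that $v^k=0$ for $k\le k_0$ and that $g^{k_0}>1$. Suppose also that $|g^k-1|\le\delta$ and $1-\beta_k\le\delta$ for $k\ge k_0$, where $\delta\le\delta_0$. Then $v^k>1$ for all $k>k_0$, and $|v^k-L^{k-k_0-1}|\le C\delta$ for all $k$.*

**Proof.** By Lemma 2.1, the solution without thresholding from time $k_0$ on is within $C\delta$ of $L^{k-k_0-1}$. Its first value is $g^{k_0}>1$. For $j\ge2$ we have $C_j\le q^{3/2}$, and hence
$$L^{j-1}\ge\frac{1-q^{3/2}}{1-q}>1.$$
For small $\delta$ all later values therefore exceed one, and thresholding never acts. $\square$

**Lemma 3.3** (Clock). *For large $p$ there are a polynomial $\phi_0$ and a bounded sequence $Y$, vanishing for $j\le0$, with the following properties.*

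1. *Let $\delta\le\delta_0$. If $|g^k-(\phi_0L)^{k-k_1}|\le\delta$ for all $k$, and $1-\beta_k\le\delta$ for $k\ge k_1$, then $|v^k-Y^{k-k_1}|\le C\delta$ for all $k$.*
2. *Every eventually $p$-periodic sequence vanishing for $j<0$ equals $\phi_1L+\phi_2Y$ for some polynomials $\phi_1,\phi_2$.*

**Proof.** Put $\rho=q^{p/2}$ and $a=(1+\rho)S_{p-2}+C_{p-2}-1$. As $p\to\infty$ we have $\rho\to1$ and $a\to2$. Consider the recursion in (3.4) with $\beta_k=1$, constant input $\mu$ and initial state $(v^{-1},v^0)=(-a,0)$.

Until thresholding acts, $v^j=1-C_j+aS_j$. For $1\le j<p$ this is at least $a\rho>1$. Since $S_p=0$, we have $v^p=1+\rho$. The next argument is
$$e_1=1+\rho q-a\rho q=o(1),$$
so $v^{p+1}=0$.

From then on, until thresholding acts again,
$$v^{p+1+j}=1-C_j-(1+\rho)S_j.$$
For $j=1$ this is $-2+o(1)$. For $2\le j\le p-2$ it is at most $-2+o(1)$, because $S_j\ge2\rho\cos\omega$. For $j=p-2$ it equals $-a$. The next argument is
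$$e_2=1-\rho^2,$$
which is positive and $o(1)$. Thus $(v^{2p-1},v^{2p})=(-a,0)$. The orbit has period $2p$, and for large $p$ all its arguments have distance at least $\frac12$ from $\pm1$.

Let $Y$ be this orbit for $j\ge0$, extended by zero. It is also the run from the zero state with input $qa+\mu/(1-w)$. This input equals $\phi_0L$ with $\phi_0=(1-qh)(qa(1-w)+\mu)$.

To prove item 1, note that the node is zero up to time $k_1$ and is bounded by Lemma 2.1. We may therefore treat $1-\beta_k$ as a further input error of size $C\delta$.

Suppose that a period begins with the value zero, and with an argument within $B\delta$ of its nominal value. If $(1+B)\delta$ is small, thresholding acts at the nominal times throughout this period. The initial deviation propagates as a multiple of $S_j$. It vanishes at $j=p$, and the value at $j=p+1$ is zero, so this deviation has no further effect. The next period therefore begins with a deviation of at most $B_0\delta$, where $B_0\ge1$ does not depend on $B$. Taking $B=B_0$ proves item 1 by induction.

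For item 2, let $\mathcal M$ be the $\mathbb R[w]$-module generated by $L$ and $Y$. It contains $1/(1-w)$ and all polynomials. The recursion gives
$$(1-qh)Y=w\phi_0L-\frac{e_1w^{p+1}+e_2w^{2p}}{1-w^{2p}}.$$
Multiplying the last fraction by $1+w^p$ and subtracting a polynomial, we obtain
$$\frac{e_1w+e_2}{1-w^p}\in\mathcal M.$$
Since $p$ is odd, $1+w+\dots+w^{p-1}$ has no real zero. It is therefore coprime to the nonzero real polynomial $e_1w+e_2$. Bézout's identity gives $1/(1-w^p)\in\mathcal M$, which proves item 2. $\square$

**Lemma 3.4** (Generation of the Forcing). *Let $F_i$ be finitely many eventually $p$-periodic sequences vanishing for $j<0$, and let $\varepsilon>0$. There is $\beta_*<1$ such that, for every $k_*$, there exist a feed-forward network, rational linear forms $\Lambda_i$ and $\varepsilon'>0$ with the following property. Under Assumption 3.1, every run with $\sup_k\|f^k\|_\infty\le\varepsilon'$ satisfies*
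$$|\Lambda_i(\hat v^k)-F_i^{k-k_1}|\le\varepsilon\quad\text{for all $i,k$, where } k_1=k_*+1.$$

**Proof.** Say that a sequence *tracks* $U$ within $\delta$ if its $k$th term is within $\delta$ of $U^{k-k_1}$ for all $k$.

*Filters.* Suppose that a node $v_0$ tracks a bounded sequence $U$ within $\delta$. Attach a chain of nodes $v_1,v_2,\dots$ with zero bias and threshold $\tau'$, where $v_l$ receives $\hat v_{l-1}$ with weight one. By Lemma 2.1 and induction, $\hat v_l$ tracks $(2-w)G^lU$ within
$$B_l\,(\delta+\tau'+\varepsilon'+1-\beta_*),$$
where $B_l$ depends only on $l$, $p$ and $U$. Indeed, the nominal sequences vanish before $k_1$, so the earlier coefficients $\beta_k$ create no error.

Given a polynomial $\phi$, Lemma 2.2 provides finitely many rational $\alpha_l$ such that $(2-w)\sum\alpha_lG^l$ is arbitrarily close to $\phi$ in $\ell^1$. Hence $\sum\alpha_l\hat v_l$ tracks $\phi U$ to any prescribed accuracy, once $\delta$, $\tau'$, $\varepsilon'$ and $1-\beta_*$ are small enough.

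*Assembly.* Start from a node that tracks $L$. Filter it to track $\phi_0L$, and feed the result into a node of threshold one. By Lemma 3.3 this node tracks $Y$. The same lemma gives $F_i=\phi_{i1}L+\phi_{i2}Y$, so further filters yield the forms $\Lambda_i$.

Choose the accuracies in the reverse order of this construction. This determines $\beta_*$, an upper bound for $\varepsilon'$, and the accuracy required of the first node. None of them depends on $k_*$.

*The first node.* Take a chain of $k_*$ nodes of threshold one. The first has bias $2$. Each later node has zero bias and receives its predecessor with weight $2$. If $\varepsilon'<\frac12$, the last node is zero before time $k_*$ and exceeds one at time $k_*$. It remains bounded afterwards.

Feed this last node, with a weight $\sigma>0$, into a node with threshold one and bias $1-\sigma/2$. If $\sigma$ is small and $\varepsilon'<\sigma/2$, Lemma 3.2 applies with $k_0=k_*$. The node then tracks $L$ to the required accuracy, provided that $\beta_*$ was chosen close enough to one. This last requirement is also independent of $k_*$. $\square$

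**Theorem 3.1.** *For all large $p$ there is $\beta_*<1$ with the following property. For every $k_*$ there is a symmetric network with $|W|\le\mu^2$ and biases $c_m=c'+36^{-m}c''$ such that, with $v_m^*=(\mu I-W)^{-1}c_m$, the free runs under Assumption 3.1 satisfy:*

1. *$|(v_m^*)_i|\ge\tau_i/(2\mu)$ for all $i$ and $m$;*
2. *one node is zero for all $k\le T(m)$;*
3. *if $m\in E$, then $v^k\to v_m^*$ linearly;*
4. *if $m\notin E$, then neither $v^k$ nor $\hat v^k$ converges, and the support of $v^k$ changes infinitely often.*

**Proof.** *Step 1: symmetrization.* Drive the network of Lemma 3.1 by the network of Lemma 3.4, using the same linear form for both members of each pair of twins. Take $1-\beta_*\le\min(\varepsilon,\delta_0)$. Give the feed-forward nodes the levels $\ell_i=1,2,\dots$ in order, and give all nodes of Lemma 3.1 one final level.

Let $\theta$ be a small power of two. Multiply the threshold and bias of node $i$ by $\theta^{\ell_i}$. Keep the links within the final level. Replace each directed link of weight $V_{il}$ from $l$ to $i$, where $\ell_i>\ell_l$, by
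$$W_{il}=W_{li}=\theta^{\ell_i-\ell_l}V_{il}.$$
In the variables $\theta^{-\ell_i}v_i$, the forward links have their original weights, while the new backward links have weights $\theta^{2(\ell_i-\ell_l)}V_{il}$.

Regard the backward links as an external input to the feed-forward nodes. As long as this input has been at most $\varepsilon'$, all rescaled variables are bounded independently of $m$ and $\theta$. Its next value is then at most a constant times $\theta^2$. For small $\theta$, induction shows that it never exceeds $\varepsilon'$. So the conclusions of Lemma 3.1 hold for the rescaled free run.

Call the resulting symmetric matrix $W_0$ and its nodes the *old nodes*. We may assume that $|W_0|\le2\mu^2/3$.

*Step 2: a switch that forces convergence.* Add a node $\star$, linked symmetrically to the old nodes by a rational vector
$$a=\alpha e_H+a',$$
where $e_H$ is the coordinate vector of $H$. Choose $\alpha>0$ small, and then $a'$ so small that
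$$\|a\|_1\le\min\Big(\frac{\mu^2}6,\frac{\delta_0}{24K}\Big),\qquad |a'\cdot\hat v^k|\le\frac{\alpha\tau_H}4$$
along all free runs of the old network. This is possible by (2.2). We also require that $(\mu I-W_0)^{-1}a$ have no zero entry, which excludes only finitely many hyperplanes. The enlarged matrix satisfies $|W|\le\mu^2$.

Give $\star$ the threshold $\Theta$ and the bias $\Theta-\alpha\tau_H/2$, where $\Theta$ is a large power of two. Uniformly in $m$,
$$v_m^*=\Theta\,\pi+\mathcal O(1)\quad(\Theta\to\infty),\qquad \pi:=(\mu I-W)^{-1}e_\star.$$
The matrix $\mu I-W$ is positive definite with diagonal $\mu$, so $\pi_\star\ge1/\mu$. The other entries of $\pi$ form the vector $\pi_\star(\mu I-W_0)^{-1}a$ and are nonzero. This proves item 1 for large $\Theta$.

Until $H$ fires, the argument of $\star$ lies in $(0,\Theta)$. The node $\star$ is then zero and has no effect on the old nodes. Lemma 3.1 gives items 2 and 4.

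Now let $m\in E$. When $H$ first fires, the argument of $\star$ exceeds $\Theta$. For large $\Theta$, (2.2) bounds the whole run by $4K\Theta$. The bias and links of $\star$ therefore always contribute $\Theta$ with an error of at most
$$\frac{\alpha\tau_H}2+12K\Theta\|a\|_1\le\delta_0\Theta.$$
By Lemma 3.2, scaled by $\Theta$, thresholding never acts on $\star$ again.

Let $\bar\tau$ be the largest old threshold, and put $e^k=v^k-v_m^*$. From this time on,
$$e^{k+1}=(qI+W)\hat e^k+g^k,\qquad\|g^k\|_\infty\le\bar\tau,$$
where $g^k$ is the change made by thresholding. Lemma 2.1 and $3K|W|\le\frac12$ give
$$\limsup_k\|e^k\|_\infty\le2K\bar\tau.$$
For large $\Theta$, every entry of $v_m^*$ has modulus greater than $2K\bar\tau$. Thus all nodes are eventually nonzero, and $g^k=0$ from then on. Diagonalizing $qI+W$ and applying Lemma 2.1 to each eigenvalue proves item 3. $\square$

### 3.2. Undecidability for the accelerated PAIHT method

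It remains to make all thresholds equal and the matrix circulant. We spread each node over many pixels with Rudin–Shapiro signs [20].

**Lemma 3.5** (Embedding into a Convolution). *Consider a symmetric network whose thresholds are powers of two, and let $B>0$. There are an even $n$, a symmetric circulant $n\times n$ matrix $\mathcal Q$, and a linear map $J$ into $\mathbb R^{\mathbb Z_n}$ such that:*

1. *$\|\mathcal Q-q\mathcal I\|\le2|W|$, and the kernel of $\mathcal Q$ is supported on even indices;*
2. *there are disjoint nonempty sets $X_i$ of even indices such that $Jv$ has entries $\pm v_i/\tau_i$ on $X_i$ and vanishes outside $X=\bigcup X_i$;*
3. *if $\|v\|_\infty\le B$, then $\mathcal QJv-J(qI+W)v$ vanishes on $X$, and all its entries have modulus less than one.*

**Proof.** Let $\Lambda$ be a large power of two, and define $M_i$ by $2^{M_i/2}=\Lambda\tau_i$. We first work in $\mathbb Z^M$, where $M=\sum_i(M_i+1)$. Node $i$ has its own $M_i$ cube coordinates and its own marker coordinate, with unit vector $a_i$. On $X_i=a_i+\{0,1\}^{M_i}$ define
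$$\varphi_i(a_i+u)=2^{-M_i/2}(-1)^{u_1u_2+u_2u_3+\dots+u_{M_i-1}u_{M_i}},$$
and put $\varphi_i=0$ elsewhere. Write $\tilde\varphi_i(x)=\varphi_i(-x)$.

Up to a unimodular factor, the Fourier transform of $\varphi_i$ is
$$2^{-M_i/2}\,\mathbf 1^\top Z_1\begin{pmatrix}1&1\\1&-1\end{pmatrix}Z_2\cdots\begin{pmatrix}1&1\\1&-1\end{pmatrix}Z_{M_i}\mathbf 1$$
with diagonal unitary matrices $Z_t$. Its modulus is therefore at most $\sqrt2$. We claim also that, as $\Lambda\to\infty$,
$$\|\varphi_i*\varphi_i\|_\infty=\mathcal O(\Lambda^{-1}),\qquad \sup_{x\ne0}|\varphi_i*\tilde\varphi_i(x)|=\mathcal O(\Lambda^{-1}). \tag{3.5}$$

Each of these convolution values is a sum over pairs $u,u'$ with prescribed sum or prescribed nonzero difference. In both cases the set $D$ of positions where $u$ and $u'$ differ is fixed. The free positions are those of $D$ in the first case, and those outside $D\ne\emptyset$ in the second.

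Modulo two, the exponent of $-1$ is affine in $u$, and the coefficient of $u_t$ is the number of neighbours of $t$ in $D$. The sum vanishes unless this number is even for every free $t$. A maximal run of at least two free positions has an endpoint with exactly one neighbour in $D$. So a nonzero sum has at most $(M_i+1)/2$ free positions, and its modulus is at most $2^{-M_i}2^{(M_i+1)/2}$. This proves (3.5).

Now put
$$Jv=\Lambda\sum_iv_i\varphi_i,\qquad \chi=\sum_{i\ne j}W_{ij}\,\varphi_i*\tilde\varphi_j.$$
The kernel $\chi$ is even, and its Fourier transform is bounded by $2|W|$. Consider a term $\varphi_i*\tilde\varphi_j*\varphi_l$ of $\chi*\varphi_l$.

If $j=l$, this term equals $\varphi_i$ plus a function supported outside $X$, because $\varphi_l*\tilde\varphi_l(0)=1$. By (3.5) that function is $\mathcal O(\Lambda^{-2})$.

If $j\ne l$, the term has the marker $a_i-a_j+a_l$, so it vanishes on $X$. It is $\mathcal O(\Lambda^{-3})$ if $i\ne l$, and $\mathcal O(\Lambda^{-2})$ by (3.5) if $i=l$.

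Hence $\chi*Jv-JWv$ vanishes on $X$ and is $\mathcal O(B/\Lambda)$ elsewhere. It is less than one in modulus for large $\Lambda$.

All these functions are supported in $\{-1,0,1,2\}^M$. For $n=2\cdot4^M$, the homomorphism
$$x\mapsto2\sum_{t=1}^Mx_t4^{t-1}\pmod n$$
is injective on this box. Transport the functions to $\mathbb Z_n$ by this map, and let $\mathcal Q$ be $q\mathcal I$ plus convolution with $\chi$. $\square$

The one-level undecimated Haar frame on $\mathbb Z_n$ is given by
$$\mathcal D^\top\mathbf x=\tfrac12\,(x_i+x_{i+1},\ x_i-x_{i+1})_{i\in\mathbb Z_n}.$$

**Theorem 3.2.** *Let $\lambda,\eta>0$ and $d\ge0$ be algebraic, let $\kappa>1$, and let $E\subset\mathbb N$ be recursively enumerable. Let $\mathcal D$ be the identity or the one-level undecimated Haar frame. There is $\beta_*<1$ such that, for every $k_*$, there exist a symmetric positive definite circulant matrix $\mathcal A$ of condition number at most $\kappa$ and vectors $\mathbf x',\mathbf x''$, all with algebraic entries, with the following property.*

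*For $m\in\mathbb N$ put*
$$\mathbf x_m^\dagger=\mathbf x'+36^{-m}\mathbf x'',\qquad \mathbf y_m^\dagger=\mathcal D^\top\mathbf x_m^\dagger,\qquad \mathbf b=\mathcal A\mathbf x_m^\dagger.$$
*Then $(\mathbf x_m^\dagger,\mathbf y_m^\dagger)$ is the unique global minimizer of (1.1). Under Assumption 3.1 the iterates of (1.2) are bounded, and:*

1. *if $m\in E$, they converge linearly to this minimizer;*
2. *if $m\notin E$, neither $\mathbf x^k$ nor $\mathbf y^k$ converges, and the support of $\mathbf y^k$ changes infinitely often;*
3. *$\|\mathbf y^k-\mathbf y_m^\dagger\|>\tau$ for all $k\le T(m)$, where $T$ is the running time of a counter machine for $E$.*

**Proof.** Take the network of Theorem 3.1. By (2.2), the vectors $\hat v^k-v_m^*$ have a bound $B$ that is independent of $k$, $m$ and $(\beta_k)$. Apply Lemma 3.5 with this $B$. The spectrum of $\mathcal I-\mathcal Q$ lies in $[\mu-2\mu^2,\mu+2\mu^2]$. Define
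$$\mathcal R=\mathcal I-\frac{\eta+d}\eta(\mathcal I-\mathcal Q),\qquad \mathcal A=\big(\eta(\mathcal R^{-1}-\mathcal I)\big)^{1/2}.$$
For large $p$ we have $0<\mathcal R<\mathcal I$. The matrix $\mathcal A$ is then positive definite, circulant and algebraic, and its condition number tends to one as $p\to\infty$. Moreover,
$$\mathcal R=\eta(\mathcal A^\top\mathcal A+\eta\mathcal I)^{-1},\qquad \mathcal Q=\frac{d\,\mathcal I+\eta\mathcal R}{\eta+d}.$$

Put $\tau'=\tau$ for the identity and $\tau'=2\tau$ for the Haar frame. For every $\mathbf z$ supported on even indices,
$$\mathcal H_\tau(\tau'\mathcal D^\top\mathbf z)=\tau'\mathcal D^\top\mathcal H_1(\mathbf z). \tag{3.6}$$
Set $\mathbf x_m^\dagger=\tau'Jv_m^*$, which is affine in $36^{-m}$. We claim that
$$\mathbf y^k=\tau'\mathcal D^\top Jv^k,\qquad \mathbf x^{k+1}=\mathbf x_m^\dagger+\tau'\mathcal RJ(\hat v^k-v_m^*), \tag{3.7}$$
where $v^k$ is the free run of the network.

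Suppose that the first identity holds up to time $k$. The second then follows from $\mathcal D\mathcal D^\top=\mathcal I$. The vector thresholded in (1.2) is
$$\tau'\mathcal D^\top\big(Jv_m^*+\mathcal QJ(\hat v^k-v_m^*)\big).$$
By Lemma 3.5, the expression in parentheses is $J((qI+W)\hat v^k+c_m)$ plus a remainder. The remainder is supported on even indices outside $X$, and its entries have modulus less than one. Thresholding removes it, and (3.6) gives the first identity at time $k+1$.

The maps $\mathcal D^\top J$ and $\mathcal RJ$ are injective. Boundedness and items 1–3 now follow from (2.2), (3.7) and Theorem 3.1.

Finally, put $\mathbf e=\mathbf y-\mathbf y_m^\dagger$. Minimizing over $\mathbf x$ gives
$$\min_{\mathbf x}\Psi(\mathbf x,\mathbf y)=\frac\eta2\,\mathbf e^\top(\mathcal I-\mathcal D^\top\mathcal R\mathcal D)\mathbf e+\lambda\|\mathbf y\|_0\ \ge\ \frac{\lambda\mu}{2\tau^2}\|\mathbf e\|^2+\lambda\|\mathbf y\|_0,$$
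with equality at $\mathbf y=\mathbf y_m^\dagger$. Every nonzero entry of $\mathbf y_m^\dagger$ has modulus at least $\tau/(2\mu)$. Setting such an entry to zero saves $\lambda$ on the right-hand side and costs at least $\lambda/(8\mu)>\lambda$. Hence $\mathbf y_m^\dagger$ is the unique minimizing $\mathbf y$, and the corresponding $\mathbf x$ is $\mathbf x_m^\dagger$. $\square$

In Theorem 3.2 the frame is prescribed and the operator is constructed. These roles can be exchanged.

**Theorem 3.3.** *Let $\lambda,\eta,d$ and $E$ be as in Theorem 3.2. There is $\beta_*<1$ such that, for every $k_*$, there exist $n$ and $\sigma_0>0$ with the following property. Let $\mathcal A$ be any matrix with algebraic entries, with $\mathcal A^\top\mathcal A>0$, and with at least $n$ singular values not exceeding $\sigma_0$. Then there are an algebraic tight frame $\mathcal D$ and algebraic data $\mathbf b_m=\mathbf b'+36^{-m}\mathbf b''$ such that, under Assumption 3.1, the iterates of (1.2) converge if and only if $m\in E$.*

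**Proof.** Take $n$, $\mathcal Q$, $\mathcal R$ and $\mathbf x_m^\dagger$ from the preceding proof for the identity frame. Define $\sigma_0$ by $\eta/(\sigma_0^2+\eta)=\|\mathcal R\|$.

For the given $\mathcal A$, the matrix $\mathcal R_{\mathcal A}=\eta(\mathcal A^\top\mathcal A+\eta\mathcal I)^{-1}$ has $n$ eigenvalues that are at least $\|\mathcal R\|$. Collect them in a diagonal matrix $\Sigma$, and collect corresponding algebraic orthonormal eigenvectors in $\mathcal U$. Then
$$\mathcal D_1=\mathcal U\Sigma^{-1/2}\mathcal R^{1/2}$$
is injective, $\|\mathcal D_1\|\le1$, and $\mathcal D_1^\top\mathcal R_{\mathcal A}\mathcal D_1=\mathcal R$. Complete $\mathcal D_1$ to a tight frame by appending $l^2$ copies of $l^{-1}(\mathcal I-\mathcal D_1\mathcal D_1^\top)^{1/2}$.

The matrix $\mathcal D_1^\top\mathcal R_{\mathcal A}\mathcal A^\top$ is surjective. We can thus choose $\mathbf b_m$, affine in $36^{-m}$, such that
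$$\mathcal D_1^\top\mathcal R_{\mathcal A}\mathcal A^\top\mathbf b_m=(\eta+d)(\mathcal I-\mathcal Q)\mathbf x_m^\dagger.$$
As long as the appended coefficients vanish, the first $n$ coefficients follow the iteration of Theorem 3.2, and $\mathbf x^k$ is bounded independently of $l$ and $m$. For large $l$, the arguments of the appended coefficients therefore stay below $\tau$, and these coefficients vanish forever. Theorem 3.2 gives the conclusion. $\square$

**Corollary 3.1.** *Fix algebraic $\lambda,\eta>0$ and $d\ge0$, a number $\kappa>1$, one of the two frames of Theorem 3.2, and the FISTA coefficients (1.3). There are one circulant matrix $\mathcal A$ of condition number at most $\kappa$ and data $\mathbf b_m=\mathbf b'+36^{-m}\mathbf b''$, all algebraic, such that:*

1. *no algorithm decides from $m$ whether (1.2) converges;*
2. *no computable function of $m$ bounds, for all convergent runs, the first $k$ at which $\mathbf y^k$ is within $\tau$ of its limit $\mathbf y^*$;*
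3. *every convergent run satisfies $\|\mathbf y^k-\mathbf y^*\|\le B_m/\sqrt k$ for some $B_m$ and all $k\ge1$, but such constants $B_m$ have no computable upper bound.*

**Proof.** The coefficients (1.3) tend to one, so Assumption 3.1 holds for some $k_*$. Apply Theorem 3.2 to an undecidable recursively enumerable set $E$. This gives item 1.

A bound as in item 2 would bound $T(m)$ for all $m\in E$. Running the machine for that many steps would then decide $E$, which is impossible. The constants in item 3 exist by linear convergence, and a computable upper bound for them would contradict item 2. $\square$

The same conclusions hold for FISTA with hard thresholding applied to $\frac12\|\mathcal A\mathbf y-\mathbf b\|^2+\lambda\|\mathbf y\|_0$, with an algebraic step size $\alpha$. Indeed, take $\mathcal A=((\mathcal I-\mathcal Q)/\alpha)^{1/2}$ and $\mathbf b=\sqrt{2\alpha\lambda}\,\mathcal AJv_m^*$. The iterates are then $\sqrt{2\alpha\lambda}\,Jv^k$. Here $\alpha\|\mathcal A\|^2\le2\mu$, so no fixed upper bound on the relative step size restores decidability.

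## 4. Relation to the numerical results

The first experiment in [1] uses $\lambda=10^{-5}$, $\eta=0.2$ and $d=0.01\eta$. These values are covered by Theorems 3.2 and 3.3, as are the zero initialization and the coefficients (1.3). Theorem 3.2 also respects the circular boundary condition used there.

The operator in Theorem 3.2 satisfies $\|\mathcal A\|^2\approx(\eta+d)\mu$. After rescaling the model so that $\|\mathcal A\|=1$, this is the regime of a large penalty parameter $\eta$. In Theorem 3.3, the condition on small singular values holds on all sufficiently large grids for any fixed mask whose transfer function has a zero. Injectivity must be checked separately.

Our results do not contradict the good behaviour observed in [1]. The instances are very large, they rely on exact equalities between twins, and the simulation needs exact arithmetic. We make no claim about generic data, or about a physical blur combined with the four-level spline frame used in [1].

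## 5. Conclusions

For an injective operator the PAIHT method always converges. With FISTA extrapolation and no restart, it can simulate any counter machine and converge exactly when that machine halts. This already happens for noise-free data, the one-level undecimated Haar frame, and a convolution of small norm with condition number close to one.

Hence the accelerated method has no decidable convergence criterion valid for all instances, and no computable iteration bound valid for all convergent instances. A convergence theory for it must be content with sufficient conditions, restrict the data, or safeguard the extrapolation as in [6,7]. Whether undecidability persists when both a standard blur and a multilevel spline frame are prescribed remains open.
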